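# THE PRICE OF RESTRICTING THE ORDER IN ADAPTIVE NEAREST NEIGHBOUR DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

Adaptive nearest neighbour rules often choose the number $k$ of neighbours from a range $k\le C$. We study the largest resulting loss, relative to the best $k\le n$, over all distributions with a density and a fixed number $M$ of classes. On the line this loss has exact order $(\log C)^{-\gamma}$, where $\gamma=\log_2(M/(M-1))$, provided $C$ is large and $n\ge C(\log C)^5$. The lower bound holds for every data-based choice of a single order $k\le C$. In Euclidean dimension two or more, the loss tends to zero if and only if $n-C=o(\sqrt n)$. For the procedure of Chen and Wang (1994), the worst-case loss is of order $(\log\log n)^{-\gamma}$ on the line and at least $1/2-o(1)$ in higher dimensions. The unfavourable distributions depend on $n$.

*AMS Subject Classifications:* Primary 62H30, Secondary 62G20.

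*Key words and phrases:* Adaptive procedure, distribution-free bound, lower bound, nearest neighbour discrimination.

## 1. Introduction, Problem and Result

Let $(X,\theta)$ take values in $R^d\times\{1,\dots,M\}$, where $M\ge2$ is fixed and the law $\mu$ of $X$ has a density. Write $P_j(x)=P(\theta=j\mid X=x)$, and let $R^*$ be the Bayes risk. The training sample $Z^n$ consists of $n$ independent copies of $(X,\theta)$.

The $k$-NN rule $\theta_n^{(k)}$ assigns to $x$ the most frequent class among the $k$ observations nearest to $x$ in Euclidean distance. Tied votes are decided uniformly at random. Its conditional and unconditional error probabilities are
$$Q_n^{(k)}=P\big(\theta_n^{(k)}(X)\ne\theta\mid Z^n\big),\qquad R_n^{(k)}=EQ_n^{(k)}.\tag{1}$$
In particular, $\theta_n^{(n)}$ ignores $x$ and returns the most frequent class in the sample.

The limit of $R_n^{(k)}$ for fixed $k$ was studied by Cover and Hart (1967). For two classes it exceeds $R^*$ by $O(k^{-1/2})$; see Devroye (1981) and Devroye, Györfi and Lugosi (1996, Chapter 5). Chen and Wang (1994) let $k^*$ minimize the leave-one-out error frequency $L_n^{(k)}$ over
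$$1\le k\le C_n=\lfloor(\log n)^{\sigma_0}\rfloor,\tag{2}$$
with $0<\sigma_0<1$. They proved Bayes risk consistency under three conditions:

(i) the density is positive and continuous, and satisfies a tail condition that allows normal tails;

(ii) the $P_j$ are Lipschitz;

(iii) $P(0<P_i(X)<P_j(X))>0$ for some $i,j$.

They also suggested that a larger $\sigma_0$ should give faster convergence.

Later work controls the cross-validation error over much longer ranges (Devroye, Györfi and Lugosi (1996, Chapters 24 and 26), Celisse and Mary-Huard (2018), and, for regression, Azadkia (2019)). Such bounds compare the selected order with the best one inside the range. Hall, Park and Samworth (2008) and Chaudhuri and Dasgupta (2014) describe the effect of $k$ through properties of the distribution. Bleakley and Ramdas (2026) show that 1-NN, trained on one example from each class, can be worse than chance.

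We ask how much is lost by excluding the orders outside the range. Put
$$\Delta_d(n,C)=\sup\Big\{\min_{k\le C}R_n^{(k)}-\min_{k\le n}R_n^{(k)}\Big\},\tag{3}$$
where the supremum is over all distributions for which $X$ has a density. The limit theory suggests the order $C^{-1/2}$, but the true loss is far larger. To our knowledge, it was not previously known whether (3) tends to zero as $C\to\infty$, uniformly in $n$.

**THEOREM.** *Let $\gamma=\log_2(M/(M-1))$. There are positive constants $c_1,c_2,C_0$, depending only on $M$, such that the following hold.*

*(a) For all integers $2\le C\le n$,*
$$\Delta_1(n,C)\le c_2(\log C)^{-\gamma}.\tag{4}$$

*(b) If $C\ge C_0$ and $n\ge C(\log C)^5$, there is a distribution on the line, depending on $n$ and $C$, for which*
$$E\min_{k\le C}Q_n^{(k)}\ \ge\ R_n^{(n)}+c_1(\log C)^{-\gamma}.\tag{5}$$
*In particular, $\Delta_1(n,C)\ge c_1(\log C)^{-\gamma}$.*

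*(c) Let $d\ge2$ and $1\le C_n\le n$. Then $\Delta_d(n,C_n)\to0$ if and only if $n-C_n=o(\sqrt n)$. If $(n-C_n)/\sqrt n\to\infty$, then $\liminf\Delta_d(n,C_n)\ge1/2$.*

*(d) Let $k^*$ be chosen from the range (2), with any fixed $\sigma_0>0$. As $n\to\infty$,*
$$\sup\Big\{P\big(\theta_n^{(k^*)}(X)\ne\theta\big)-\min_{k\le n}R_n^{(k)}\Big\}$$
*has exact order $(\log\log n)^{-\gamma}$ if $d=1$, and is at least $1/2-o(1)$ if $d\ge2$.*

*All four statements remain true if only distributions satisfying (i)–(iii) are admitted, the constants in those conditions being unrestricted.*

Thus the order on the line is $1/\log C$ for two classes and $(\log C)^{-0.584\ldots}$ for three. By (5), a statistician who knows the distribution, sees the sample and then picks the best $k\le C$ can lose this much to the rule that ignores $X$.

## 2. Proof of the Theorem

We use seven lemmas. Lemmas 1–3 give the upper bound, Lemmas 4–6 give the lower bound, and Lemma 7 treats $d\ge2$. The letter $c$ denotes positive constants that depend only on $M$ and may change from place to place.

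Let $S$ be the simplex of probability vectors in $R^M$, let $|\cdot|$ be the $\ell^1$ norm, and put $\mathbf P=(P_1,\dots,P_M)$. For $g:R\to R^M$, let $V(g)$ be its total variation, and define
$$\langle g\rangle=\int g\cdot\mathbf P\,d\mu,\qquad \Phi(v)=\sup\{\langle g\rangle:\ g:R\to S,\ V(g)\le v\}.$$
Euclidean projection onto $S$ is Lipschitz. Hence every $g:R\to R^M$ with $V(g)\le v$ satisfies
$$\langle g\rangle\le\Phi(cv)+c\int\operatorname{dist}(g,S)\,d\mu.\tag{6}$$
Let $p_k(x)\in S$ have coordinates $p_{k,j}(x)=P(\theta_n^{(k)}(x)=j)$, so that $R_n^{(k)}=1-\langle p_k\rangle$.

The first assertion below is the familiar stability of the vote, as used by Devroye and Wagner (1979).

**LEMMA 1.** *For $k$ i.i.d. labels and $t\ge1$, the probability that the two largest class counts differ by at most $t$ is at most $ct/\sqrt k$. If $d=1$, then*
$$V(p_k)\le cn/\sqrt k.\tag{7}$$

PROOF. We may assume $t\le k/(2M)$. On the event in question, two counts satisfy $N_i+N_j\ge k/M$ and $|N_i-N_j|\le t$. Given $N_i+N_j=m$, the count $N_i$ is binomial. By Stirling's formula, each value in $[m/4,3m/4]$ has probability at most $c/\sqrt m$, whatever the success probability. Summing over at most $t+1$ values and over $i,j$ proves the first assertion.

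On the line, the $k$ nearest neighbours of $x$ form a run $X_{(i)},\dots,X_{(i+k-1)}$ of order statistics, with $i$ nondecreasing in $x$. The set of winning classes can change between runs $i$ and $i+1$ only if the two largest counts in run $i$ differ by at most 2. Given $X_{(i-1)}$ and $X_{(i+k)}$, with $X_{(0)}=-\infty$, those counts are multinomial. So the expected number of changes is at most $cn/\sqrt k$. The variation of an expectation is at most the expected variation, and (7) follows. ∎

**LEMMA 2.** *Let $d=1$, $k<n$ and $0\le v\le n/k$. Then*
$$\begin{aligned}\langle p_k\rangle\ge{}& M\Phi(v)-(M-1)\Phi(cn/\sqrt k)\\&-2M^2\big[\Phi(cn/k)-\Phi(v)\big]-c\big(k^{-1/4}+vk/n\big).\end{aligned}\tag{8}$$

PROOF. Put $\tau=k^{-1/4}$. Let $B(x)$ be the shortest open interval centred at $x$ with measure $k/n$, and let $W_j(x)=n\int_{B(x)}P_j\,d\mu$. Call $j$ a *contender* at $x$ if $W_j(x)\ge\max_iW_i(x)-\tau k$.

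The number of class $j$ observations in $B(x)$ has mean $W_j(x)$ and variance at most $k$. It differs from the number $N_j(x)$ of votes for $j$ by at most $|N-k|$, where $N$ is the total count in $B(x)$. Thus $E|N_j(x)-W_j(x)|\le2\sqrt k$, and Markov's inequality gives
$$p_{k,j}(x)\le4\tau\quad\text{if $j$ is not a contender at $x$.}\tag{9}$$

For each $j$, consider the intervals $B(x)$ for which $j$ is a contender at $x$. Choose a finite subfamily $\mathcal B_j$ that covers their union except for measure at most $\tau$, and remove redundant members. Then $\mathcal B_j$ splits into two families of disjoint intervals, so it has at most $2n/k$ members.

Let $\chi_j(x)\in\{0,1,2\}$ count the members of $\mathcal B_j$ containing $x$, and put $\chi=(\chi_1,\dots,\chi_M)$. Outside a set $F$ with $\mu(F)\le M\tau$, every contender $j$ at $x$ has $\chi_j(x)\ge1$. Let $q(x)$ be the uniform distribution on $\{j:\chi_j(x)\ge1\}$, or on all classes if this set is empty. Then $V(\chi)+V(q)\le cn/k$.

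Consider first $g_1=(Mq-p_k)/(M-1)$. Its coordinates sum to 1. Outside $F$ they are at least $-4\tau$, by (9) and because $Mq_j\ge1$ for contenders. By (6) and (7),
$$M\langle q\rangle-\langle p_k\rangle\le(M-1)\Phi(cn/\sqrt k)+c\tau.\tag{10}$$

Next take any $g:R\to S$ with $V(g)\le v$. For $B\in\mathcal B_j$, comparing $g$ with its value at the centre of $B$ gives
$$\int_B(g\cdot\mathbf P-P_j)\,d\mu\le\frac kn\big(\tau+\operatorname{osc}_Bg\big).$$
Summing over $B$ and $j$ yields $\langle|\chi|g-\chi\rangle\le c(\tau+vk/n)$. The function
$$g_2=\frac{\chi-q+(2M-|\chi|)g}{2M-1}$$
is bounded, lies in $S$ outside $F$, and has variation at most $cn/k$. By (6),
$$2M\langle g\rangle-\langle q\rangle\le(2M-1)\Phi(cn/k)+c(\tau+vk/n).$$
Taking the supremum over $g$, we get
$$\langle q\rangle\ge\Phi(v)-(2M-1)\big[\Phi(cn/k)-\Phi(v)\big]-c(\tau+vk/n).$$
We may take $c\ge1$, so the bracket is nonnegative. Substitution in (10) proves (8). ∎

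**LEMMA 3.** *Inequality (4) holds.*

PROOF. Assume $C<n$. Put $I=\lfloor\log_4C\rfloor$ and
$$D_j=\Big(\Phi(n2^{-j})-\max_{k\le C}\langle p_k\rangle\Big)_+ .$$
This sequence is nonincreasing and bounded by 1. Fix an integer $b\ge1$ such that $2^b$ exceeds the constants in (7) and (8). By (7), no order larger than $C$ improves on $\min_{k\le C}R_n^{(k)}$ by more than $D_{I-b}$.

Apply (8) with $k=4^i$ and $v=n2^{-2i-w}$, where $1\le i\le I$ and $w\ge b$. This gives
$$MD_{2i+w}\le(M-1)D_{i-w}+2M^2(D_{2i-w}-D_{2i+w})+c(2^{-i/2}+2^{-w}).\tag{11}$$
Indeed, (11) is trivial if its left side vanishes, and otherwise all the positive parts can be dropped.

For a large integer $J$, put $w=\lceil J^{1/3}\rceil$ and $J'=2J+3w^2$, and suppose $J'\le I$. For $i=J+w,J+2w,\dots,J+w^2$, the intervals $[2i-w,2i+w]$ have disjoint interiors and lie in $[J,J']$. One of these $i$ therefore satisfies $D_{2i-w}-D_{2i+w}\le D_J/w$. Since $(M-1)/M=2^{-\gamma}$, (11) gives
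$$D_{J'}\le2^{-\gamma}(1+c/w)D_J+c2^{-w}.\tag{12}$$

Start from a large constant $J_0$ and put $J_{m+1}=J_m'$. Then $J_m\ge2^m$ and $J_{m+1}\le2J_m(1+cJ_m^{-1/3})$, so $J_m\le c2^m$. The corresponding values of $w$ satisfy $w_m\ge2^{m/3}$. Hence $\sum1/w_m$ and $\sum2^{\gamma m-w_m}$ converge, and (12) yields $D_{J_m}\le c2^{-\gamma m}$ whenever $J_m\le I$.

The last $m$ with $J_m\le I-b$ gives $D_{I-b}\le c(\log C)^{-\gamma}$. If there is no such $m$, then $C$ is bounded and (4) is trivial. ∎

We turn to the lower bound. We first construct a distribution on which the rule is misled for nearly all orders between $s$ and $s^2$, on a logarithmic scale.

*The scales.* Let $z\ge z_0$ be an integer, where $z_0$ is a large constant depending only on $M$. Let $\ell\ge2^z$ be a power of 2. Put
$$s=2^z,\qquad\eta=\eta_z=(\log z)^{-3},\qquad\delta=\lceil\eta z\rceil,$$
$$u_1=z+\delta,\qquad u_{l+1}=\big\lfloor\tfrac23(u_l+z-\delta)\big\rfloor.$$
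Let $r$ be the first index with $u_r\ge2z-3\delta$. Until then, each step multiplies $2(z-\delta)-u_l$ by at most $3/4$. So the $u_l$ increase, and $2\le r\le c\log\log z$. With $h_l=\min(2^{u_l},\ell)$ we have
$$h_{l+1}^{3/2}/h_l\le s2^{-\delta},\qquad l<r.\tag{13}$$

*A random partition.* We use a finite version of the random subdivision of Mandelbrot (1974). Call the intervals $[ih_l,(i+1)h_l)\subset[0,\ell)$, for integer $i$, the $l$-cells. Keep all $r$-cells. For $l=r-1,\dots,1$, split each kept $(l+1)$-cell into $l$-cells, and keep each of these independently with probability $\eta$. Those not kept are *blanks of level $l$*. Finally, split every kept 1-cell into intervals of length $s$, called *targets*.

The blanks and targets partition $[0,\ell)$. Each of the $\ell/s$ possible targets occurs with probability $\eta^{r-1}$. Number the pieces $i=1,2,\dots$ from left to right, and put $y_i=100M\cdot4^i$.

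*The distribution.* A *lump at $y$* is a mass spread uniformly over $[y-0.1,y+0.1]$, on which $\mathbf P$ is constant. It is *neutral* if all classes are equally likely. It has *type $j$* if the class is always $j$, and *type $\bar j$* if the class is uniform on the other $M-1$ values.

For a blank $i$, place at $y_i$ a neutral lump whose mass is the length of the blank. For a target $i$, place the following lumps.

1. For each $j$, a lump of type $\bar j$ and mass $s/(2M)$ at $y_i+3j$. Call it the *$j$-th pole*.

2. For each $j$, each $l<r$, and each blank $i'<i$ of level $l$ in the same $(l+1)$-cell as the target, a *decoy pair*. With $A_l=\sqrt{h_{l+1}}/\eta$, this consists of a lump of type $j$ and mass $A_l$ at $2y_i-y_{i'}+6j-1$, and a lump of type $\bar j$ and mass $(M-1)A_l$ at $2y_i-y_{i'}+6j+1$.

3. A neutral lump at $y_i$ that brings the total mass for this target to $s$.

Step 3 is possible because, by (13), the decoys of one target have mass at most $M^2rs2^{-\delta}/\eta\le\eta s$.

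We obtain a measure $\nu$ of mass $\ell$. The lumps of piece $i$ lie in $[y_i-1,2y_i)$, and these intervals are disjoint. All classes have equal mass in each decoy pair and in the union of the poles of a target. Hence they have equal mass in each piece.

Train the $k$-NN rule on $N$ observations from $\nu/\ell$, where $\ell/2\le N\le4\ell$. Let $e_z(k)$ be its error probability, averaged over the partition, minus the error $1-1/M$ of a constant rule. Put
$$\kappa_z=\frac{\eta^{r-1}}{2M(M-1)}\ \ge\ \exp\{-c(\log\log z)^2\}.\tag{14}$$

**LEMMA 4.** *If $1\le k\le\eta\ell$, then*
$$e_z(k)\ge-\kappa_z(1+c\eta),\tag{15}$$
$$e_z(k)\ge-c2^z/\sqrt k.\tag{16}$$
*If also $z+\delta+4\le\log_2k\le2z-4\delta$, then*
$$e_z(k)\ge\kappa_z(M-1-c\eta).\tag{17}$$

PROOF. With $p_k$ computed for the given partition and sample size $N$,
$$e_z(k)=\frac1\ell E\int\Big(\frac1M-p_k\cdot\mathbf P\Big)d\nu.$$
The integrand vanishes on neutral lumps and is at least $-1$ on decoys. On a $j$-th pole it equals
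$$\frac{Mp_{k,j}-1}{M(M-1)}.\tag{18}$$
The poles have expected mass $\ell\eta^{r-1}/2$, and the decoys have expected mass at most $\ell\eta^r$. This proves (15).

The classes have equal mass in each piece. So the integral over the lumps of target $i$ is at most, in absolute value, $s$ times the oscillation of $p_k$ on $[y_i-1,2y_i)$. Summing over targets and using (7) proves (16).

For (17), choose $T=[t,t+s)$ uniformly among the possible targets, and condition on its being a target. Let $i$ be its number, and let $x$ be uniform on its $j$-th pole. By (18), it suffices to show that class $j$ wins at $x$ with probability at least $1-c\eta$.

Let $\Lambda$ be the $\nu$-mass of the ball about $x$ that reaches the $(k+1)$-th nearest observation. Whatever $\nu$ and $x$ are, $\Lambda/\ell$ is distributed as the $(k+1)$-th order statistic of $N$ uniform variables. Thus $\Lambda$ is independent of $T$, $x$ and the partition. Chernoff's bounds give
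$$P(\Lambda\notin[k/8,4k])\le2e^{-k/6}\le\eta.$$
Condition on $\Lambda=\lambda\in[k/8,4k]$. Given $\nu$ and $x$, the $k$ neighbours are then, in random order, i.i.d. from the ball about $x$ of mass $\lambda$.

We locate this ball by means of the translate $T'=T-\lambda$. The probability that $T'$ is not contained in the $r$-cell of $T$ is at most $(\lambda+s)/h_r\le c\eta$. The probability that it meets two 1-cells is at most $s/h_1=2^{-\delta}\le\eta$.

Suppose neither happens. Since $\lambda\ge2h_1$, there is an $l<r$ such that $T$ and $T'$ lie in the same $(l+1)$-cell but in different $l$-cells. In particular, $\lambda\le h_{l+1}$. The common $(l+1)$-cell is kept, and our conditioning does not involve the decision to keep the $l$-cell $[a,a+h_l)$ containing $T'$. With probability $1-\eta$, this cell is therefore a blank $i'<i$ of level $l$. Assume that it is.

Consider any ball centred at $x$ whose left endpoint lies in the lump at $y_{i'}$. Its right endpoint is within $0.3$ of $2y_i-y_{i'}+6j$. The ball therefore contains exactly:

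- part of the neutral lump at $y_{i'}$;
- all lumps of the pieces strictly between $i'$ and $i$;
- the neutral lump, all poles and some complete decoy pairs of target $i$;
- the type $j$ lump, of mass $A_l$, from one further decoy pair.

So the mass of class $j$ in the ball exceeds that of every other class by $A_l$.

As the left endpoint crosses the lump, the mass of the ball increases continuously from at most $t+s-a-h_l$ to at least $t-a$. The inclusion $T'\subset[a,a+h_l)$ says that $\lambda$ lies between these two numbers. Hence the ball of mass $\lambda$ is one of those just described. By Hoeffding's inequality, class $j$ fails to win outright with probability at most
$$M\exp\{-kA_l^2/(2\lambda^2)\}\le M\exp\{-1/(8\eta^2)\}\le c\eta.$$
This proves (17). ∎

We now mix over $z$ so that no order up to $C$ escapes. Let $C$ be large, let $Z=\lfloor\log_2C\rfloor$, and let $\ell\ge C(\log C)/4$ be a power of 2. Then $2^z\le C\le\eta_z\ell$ for $z_0\le z\le Z$. Put
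$$f(z)=z^{-\gamma}\Big(1+\frac1{\log z}\Big),\qquad a_z=f(z)-f(z+1).$$
Since $0<a_z\le cz^{-1-\gamma}$, (14) shows that $\sum_{z\ge z_0}a_z/\kappa_z<\infty$.

A *random block* is a distribution drawn as follows. With probability $\beta a_z/\kappa_z$, for $z_0\le z\le Z$, carry out the construction above with parameter $z$. Otherwise take the *plain* distribution: $X$ is uniform on $[0,1]$, and $\theta$ is independent of $X$ and equals 1 or 2 with probabilities $2/3$ and $1/3$. The constant $\beta>0$ is small enough that a block is plain with probability at least $1/2$.

Let $e(k)$ be the error probability of $k$-NN trained on $N$ observations from the block, minus that of the constant decision 1, averaged over the random block.

**LEMMA 5.** *For a suitable $\beta$ depending only on $M$, all large $C$, and all $N\in[\ell/2,4\ell]$,*
$$e(k)\ge\beta f(Z+1),\qquad1\le k\le C.\tag{19}$$

PROOF. In a plain block all $k$ neighbours have class 2 with probability $3^{-k}$. Hence
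$$e(k)\ge3^{-k}/6+\beta H(k),\qquad H(k)=\sum_{z=z_0}^Za_ze_z(k)/\kappa_z.$$
By (15), $H(k)\ge-c$ for all $k\le C$.

Let $t=\log_2k$ be large, and put $y=10t(\log t)^{-3}$. We divide the terms of $H(k)$ into three groups.

- By (16), those with $z<t/2-y$ contribute at least $-c2^{-y}$ in total.
- The integers $z\in[t/2+y,\,t-y]$ all lie in $[z_0,Z]$, and (17) applies to them.
- To the remaining terms we apply (15).

In the last two groups, $\eta_z\le c(\log t)^{-3}$. The sums of the $a_z$ telescope, and moving an endpoint near $t/2$ or $t$ by $O(y)$ changes them by $O(t^{-\gamma}(\log t)^{-3})$. Therefore
$$H(k)\ge(M-1)\big[f(t/2)-f(t)\big]-\big[f(t)-f(Z+1)\big]-ct^{-\gamma}(\log t)^{-3}.$$
Because $(M-1)2^\gamma=M$,
$$(M-1)f(t/2)-Mf(t)=Mt^{-\gamma}\Big(\frac1{\log(t/2)}-\frac1{\log t}\Big)\ge t^{-\gamma}(\log t)^{-2}.$$
So $H(k)\ge f(Z+1)$ for $k_0\le k\le C$, where $k_0$ depends only on $M$.

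Finally, choose $\beta$ so small that $3^{-k_0}/6-c\beta\ge\beta$. This covers $k<k_0$, since $f(Z+1)\le1$ for large $C$. ∎

**LEMMA 6.** *Statement (b) holds.*

PROOF. Let $G=\lceil(\log C)^4\rceil$, and let $\ell$ be the power of 2 with $\ell\le n/G<2\ell$. Then $\ell\ge C(\log C)/4$. Draw $G$ independent random blocks. Translate them so that the gaps between their supports exceed all their diameters, and mix them with equal weights. Let $R_0$ be the error of the constant decision 1 under this mixture.

The numbers $N_1,\dots,N_G$ of observations in the blocks are multinomial and independent of the blocks drawn. Except with probability at most $2Ge^{-\ell/8}$, they all lie in $[\ell/2,4\ell]$. Condition on such values.

For $k\le C$, the neighbours of a point then belong to its own block. So $Q_n^{(k)}-R_0$ is an average of $G$ independent variables in $[-1,1]$, each determined by one block and its observations. By Lemma 5, each has mean at least $\beta f(Z+1)$. Hoeffding's lemma bounds the expected largest downward deviation of these $C$ averages by $\sqrt{2\log C/G}$. Averaging over both the blocks and the sample, we obtain
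$$E\Big[\min_{k\le C}Q_n^{(k)}-R_0\Big]\ge\beta f(Z+1)-\sqrt{2\log C/G}-4Ge^{-\ell/8}.\tag{20}$$

Except with probability at most $e^{-G/8}$, at least a quarter of the blocks are plain. In the other blocks the classes have equal mass. So the probability of class 1 then exceeds that of each other class by at least $1/12$, and Hoeffding's inequality gives
$$E\big[R_n^{(n)}-R_0\big]\le e^{-G/8}+Me^{-n/288}.\tag{21}$$

Since $\gamma\le1$, all remainder terms in (20) and (21) are $o((\log C)^{-\gamma})$, whereas $f(Z+1)$ has order $(\log C)^{-\gamma}$. Thus (5) holds on average over the blocks, and so for at least one choice of them. ∎

**LEMMA 7.** *Let $d\ge2$ and $C<n$. Then*
$$\Delta_d(n,C)\le c(n-C)/\sqrt C.\tag{22}$$
*If $m$ is an integer with $1\le m\le(n-C)/8$, and $T_n$ is a sum of $n$ independent symmetric signs, then*
$$\sup\Big\{E\min_{k\le C}Q_n^{(k)}-R_n^{(n-m)}\Big\}\ge\frac12-P(T_n\ge m)-\frac{6m}n-6e^{-m/4}.\tag{23}$$

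PROOF. An order $k>C$ can change the decision of order $C$ only if the two largest counts among the $C$ nearest neighbours differ by at most $n-C$. Given the distance to the next neighbour, these counts are multinomial. So Lemma 1 gives (22).

For (23), use two equally likely classes, coded by a sign $\omega$, and a small $\tau>0$. Given $\omega$, with probability $1-4m/n$ let $X$ be uniform on the box
$$[-1,1]\times\omega[\tau,2\tau]\times[0,\tau]^{d-2}.$$
Otherwise let $X$ be uniform on the ball of radius $\tau/4$ about $(0,10\omega,0,\dots,0)$. By Chernoff's bounds, except with probability at most $3e^{-m/4}$, each ball contains at least $m$ observations and the boxes together contain at least $C$. We work on this event.

For $k\le C$, all neighbours of a point $x$ in a box lie in the boxes. Let $x'$ be the reflection of $x$ in the second coordinate. As $\tau\to0$, the orderings of the box observations by distance from $x$ and from $x'$ agree with probability tending to one, because in the limit both depend only on first coordinates. The points $x$ and $x'$ have opposite classes. Therefore
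$$\liminf_{\tau\to0}E\min_{k\le C}Q_n^{(k)}\ge\frac12-\frac{2m}n-3e^{-m/4}.$$

Now let $x$ lie in the box of class $\omega$. Its squared distances to the two centres differ by at least $40\tau$, so for small $\tau$ the distances differ by more than $\tau$. Its $m$ farthest observations thus lie in the ball of class $-\omega$. The signs of the other $n-m$ observations sum to $T_n+\omega m$, where $T_n$ is the sum of all signs in the sample. Hence
$$R_n^{(n-m)}\le P(T_n\ge m)+\frac{4m}n+3e^{-m/4},$$
and (23) follows. ∎

We can now complete the proof of the theorem. Parts (a) and (b) are Lemmas 3 and 6.

For (c), sufficiency follows from (22). Suppose that $n-C_n\ge8t\sqrt n$ along a subsequence, for some $t>0$. Take $m=\lfloor t\sqrt n\rfloor$. The right side of (23) then tends to $P(0<\xi<t)>0$, where $\xi$ is standard normal. This proves necessity, and letting $t\to\infty$ gives the bound $1/2$.

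The lower bounds in (d) follow from (5) and (23), because $Q_n^{(k^*)}\ge\min_{k\le C_n}Q_n^{(k)}$. For the upper bound we use the distribution-free inequality
$$E\big(L_n^{(k)}-Q_n^{(k)}\big)^2\le ck/n,\qquad k<n,$$
of Rogers and Wagner (1978). It gives
$$EQ_n^{(k^*)}-\min_{k\le C_n}R_n^{(k)}\le2E\max_{k\le C_n}\big|L_n^{(k)}-Q_n^{(k)}\big|\le cC_n/\sqrt n.$$
Adding (4) proves (d).

It remains to impose (i)–(iii) on the examples. Changing the distribution by $\alpha$ in total variation changes each $R_n^{(k)}$, and also $E\min_{k\le C}Q_n^{(k)}$, by at most $(n+1)\alpha$. Approximate the class densities by smooth densities of compact support. Then mix in, with small weight, the law under which $X$ is standard normal and $\theta$ independently equals 1 or 2 with probabilities $2/3$ and $1/3$.

The resulting density is positive and smooth, with normal tails. The $P_j$ are smooth, and outside a compact set they are constant with $0<P_2<P_1$. So (i)–(iii) hold, and $\alpha$ can be made arbitrarily small. This finishes the proof. ∎

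## 3. Discussion

The exponent $\gamma$ has the same origin in both bounds. A vote of $k$ neighbours can be reversed by about $\sqrt k$ observations, so a feature covering $s$ observations can mislead the orders from $s$ to nearly $s^2$. In our example those orders lose $M-1$ times as much as the smaller orders can gain. Each squaring of $C$ therefore reduces the worst-case loss only by the factor $(M-1)/M$, and Lemma 2 shows that no distribution on the line forces a slower decrease.

For the range (2), increasing $\sigma_0$ changes at most the constant in the worst-case loss on the line. To guarantee a loss of at most $\varepsilon$ there for all sample sizes, $\log C$ must be of order $\varepsilon^{-1/\gamma}$. In the plane, even $C=0.99n$ leaves a loss of almost $1/2$. These statements are compatible with consistency, because the examples change with $n$.

Two questions remain open. Our lower bound on the line does not cover $n<C(\log C)^5$, for instance $C=n/2$. It also uses a very uneven density, and we do not know the exact order of the loss when $X$ is uniform on an interval.
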